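\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cP{\mathcal{P}}
\def\Sn{\mathbb{S}_n}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\bf Null Controls for Stochastic Distributed Parameter Systems: a Poisson Transmutation for the Finite Transposition Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear stochastic evolution equations with constant coefficients and one Brownian motion. The $C_0$-semigroup is arbitrary, the control operator in the drift is admissible, and the operators in the diffusion are bounded. We show that averaging the Wiener chaos kernels of a controlled trajectory over the jump times of a Poisson process gives an exact trajectory of the time-discrete scheme dual to the finite transposition method, at no larger cost. If the equation is null controllable at some time before $T$, it follows that this method, with $N$ steps on $[0,T]$, is uniformly observable up to an exponentially small remainder. Moreover, as $N$ and the chaos order tend to infinity, its controls converge to the null control of minimal norm for every penalty $\eps\to0$ with $\log(1/\eps)=o(N)$. The last condition cannot be weakened in this class of equations. Finally, we remove the penalty for the stochastic heat equation with one localized control and a noise coefficient which is constant, or analytic on a torus. As the discretization is refined, the fully discrete controls converge to the minimal-norm one for all initial data if and only if the largest retained eigenvalue satisfies $\sqrt{\lambda_n}=o(N\log N)$.
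\end{abstract}

\section{Introduction}

This paper is concerned with the computation of null controls for stochastic evolution equations in infinite dimensions. \citet{LWWZ22} described a route to such controls. One minimizes a quadratic functional of the solution to the adjoint backward equation, and one solves that equation by the \emph{finite transposition method}, a Galerkin method built on Wiener chaos \citep{WangZhang11,WWZ26}. They analyzed the backward solver and applied it to a linear quadratic problem, but did not study whether the approximate null controls converge. The convergence of the solver does not settle this question, for the following reasons:
\begin{itemize}
\item Null controllability amounts to an observability inequality, and convergent schemes may destroy such inequalities \citep{Zuazua05}. Even the implicit Euler scheme for the deterministic heat equation with a localized control is not null controllable \citep{Zheng08}.

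\item The terminal data along a minimizing sequence may blow up in $L^2$ \citep{MunchZuazua10}, whereas error estimates for the solver are proportional to the size of these data.

\item Stochastic observability depends delicately on the coefficients. The stochastic heat equation with one control is null controllable if the noise coefficient is independent of the space variable \citep{Lu11}, or analytic on a torus \citep{LuWang26a}. This can fail for a smooth coefficient \citep{HuangLiu26}.
\end{itemize}

For deterministic equations, time discretization has been studied class by class. There are results with frequency filtering for parabolic equations \citep[e.g.,][]{Zheng08,ErvedozaValein10,BHL11} and for conservative ones \citep[e.g.,][]{EZZ08,ErvedozaZuazua15}. There are also discrete parabolic Carleman estimates, proved directly \citep{BoyerHernandez20} or transferred from continuous ones \citep{LuWang26b}. For stochastic equations, the results known to us concern spatial semi-discretizations of parabolic equations, with a second control in the diffusion \citep[e.g.,][]{Zhao24,LPP25,LuWang26c}.

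Here we deduce the discrete estimate from null controllability itself, whatever the type of the equation and however its controllability was proved. The tool is an explicit contraction which maps continuous trajectories exactly to discrete ones (Theorem \ref{th-trans}). With $N$ time steps on $[0,T]$, it has the following consequences.
\begin{enumerate}[(1)]
\item Null controllability at a time $T'<T$ implies a discrete observability inequality, without filtering. Its constant is the continuous one at time $T'$, and its remainder is exponentially small in $N$. Conversely, such inequalities imply null controllability at time $T$ (Theorem \ref{th-obs}).
\item Under the same hypothesis, as $N$ and the chaos order tend to infinity, the penalized discrete controls converge to the null control of minimal norm whenever the penalty satisfies $\eps\to0$ and $\log(1/\eps)=o(N)$ (Theorem \ref{th-conv}). An example shows that the last condition is optimal (Proposition \ref{pr-sharp}).
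\item For the stochastic heat equation with one control and a noise coefficient which is constant, or analytic on a torus, no penalty is needed. The fully discrete method with $n$ eigenfunctions converges for all initial data exactly when $\sqrt{\lambda_n}=o(N\log N)$ (Theorem \ref{th-heat}).
\end{enumerate}

Let us delimit the scope of these results. Firstly, the control operator in the drift may be unbounded, so that admissible boundary and pointwise controls are included. Secondly, the coefficients are nonrandom and independent of time. Remark \ref{rm-time} gives a weaker estimate for time-dependent coefficients, while random coefficients are not covered. Thirdly, the Brownian motion is one-dimensional. Fourthly, we prove strong convergence of the controls, but no rate.

The paper has four further sections. Section \ref{s2} describes the control problem and its approximation. Section \ref{s3} constructs the transmutation. Section \ref{s4} proves the results for general systems, and Section \ref{s5} treats the stochastic heat equation.

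\section{Null controls and their finite transposition approximations}\label{s2}

Let $\{W(t)\}_{t\ge0}$ be a one-dimensional standard Brownian motion with augmented natural filtration $\{\cF_t\}$. All Hilbert spaces are real and separable, with norm $\|\cdot\|$ and inner product $\la\cdot,\cdot\ra$. For such a space $X$, we write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega;X)$. The space $L^2_\F(0,\infty;X)$ of square integrable progressive processes has norm $\|\cdot\|_\F$ and inner product $\la\cdot,\cdot\ra_\F$. Processes defined on a bounded interval are extended by zero. The generic constant $\cC$ does not depend on the discretization.

Given Hilbert spaces $H$ and $U$, consider the system
\begin{equation}\label{sys}
dy=(Ay+Bu)\,dt+(Cy+Du)\,dW(t),\qquad y(0)=y_0\in H,
\end{equation}
under the following standing assumption.

\smallskip
\textbf{(A1)} $A$ generates a $C_0$-semigroup on $H$, $C\in\mathcal L(H)$, $D\in\mathcal L(U;H)$, and $B\in\mathcal L(U;\cD(A^*)')$ is admissible. Thus, for some $\omega>0$,
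\begin{equation}\label{adm}
\|e^{tA}\|\le\cC e^{\omega t},\qquad \int_0^\infty e^{-2\omega t}\|B^*e^{tA^*}\phi\|^2dt\le\cC\|\phi\|^2,\quad\forall\,\phi\in\cD(A^*).
\end{equation}

Every bounded $B$ is admissible. Under (A1), the map $u\mapsto\int_0^\cdot e^{(\cdot-r)A}Bu(r)\,dr$ is bounded from $L^2(0,t;U)$ to $C([0,t];H)$ \citep[Chapter 4]{TucsnakWeiss09}. The usual fixed point argument then gives a unique mild solution to \eqref{sys}. It is continuous in mean square, and $\|y(t)\|_\Omega\le\cC(\|y_0\|+\|u\|_\F)$ on bounded time intervals.

The system is \emph{null controllable at time $t$} if every $y_0\in H$ can be steered to $y(t)=0$ a.s. by some $u\in L^2_\F(0,t;U)$. In that case there is a unique such control of minimal norm. It is linear in $y_0$, and bounded by the closed graph theorem. We denote its norm by $V(t,y_0)$ and put $K(t)=\sup_{\|y_0\|\le1}V(t,y_0)$. Thus $V(t,\cdot)^2$ is a bounded quadratic form, nonincreasing in $t$.

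Fix $T>0$. We wish to compute the null control $\hat u$ of minimal norm at time $T$, whose state we denote by $\hat y$. The second part of the next lemma uses a time shift, as in the deterministic case \citep[cf.][]{WangZuazua12}.

\begin{lemma}\label{lm-bell}
{\rm(i)} Let \eqref{sys} be null controllable at time $T-s$. The least squared norm of a control which steers $y(s)=\xi\in L^2_{\cF_s}(\Omega;H)$ to $y(T)=0$ is $\E\,V(T-s,\xi)^2$.

{\rm(ii)} If \eqref{sys} is null controllable at some time $T'<T$, then $V(t,y_0)\to V(T,y_0)$ as $t\uparrow T$.
\end{lemma}

\begin{proof}
Expand $\xi=\sum_i\eta_i\xi_i$ and $u=\sum_i\eta_iu_i$ in an orthonormal basis $\{\eta_i\}$ of $L^2_{\cF_s}(\Omega)$. Here $\xi_i\in H$, and $u_i$ is adapted to $W(\cdot)-W(s)$. Then $u$ steers $\xi$ to zero if and only if each $u_i$ steers $\xi_i$ to zero. The least cost is therefore $\sum_iV(T-s,\xi_i)^2=\E\,V(T-s,\xi)^2$. Applying this to $\xi=\hat y(s)$, with $s\le T-T'$, we get
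\[
V(T,y_0)\le V(T-s,y_0)\le V(T,y_0)+K(T')\|\hat y(s)-y_0\|_\Omega ,
\]
which gives (ii).
\end{proof}

Next, we describe the scheme. Let $\tau=T/N$, with $N$ so large that $4\omega\tau\le1$, and set
\[
t_k=k\tau,\quad \Delta_kW=W(t_k)-W(t_{k-1}),\quad \cG_k=\sigma(\Delta_1W,\dots,\Delta_kW),\quad R=(I-\tau A)^{-1}.
\]
Note that $RB\in\mathcal L(U;H)$. Let $\cH^M(k;H)$ be the space of $H$-valued polynomials of degree at most $M$ in $\Delta_1W,\dots,\Delta_kW$. Let $\Gamma_M$ be the orthogonal projection onto the Wiener chaoses of order at most $M$; it maps $L^2_{\cG_k}(\Omega;H)$ onto $\cH^M(k;H)$. We allow $M=\infty$, with $\Gamma_\infty=I$ and $\cH^\infty(k;H)=L^2_{\cG_k}(\Omega;H)$.

The adjoint of \eqref{sys} is $dz=-(A^*z+C^*Z)\,dt+Z\,dW(t)$. Its \emph{finite transposition solution} with terminal value $z_N\in\cH^M(N;H)$ is given by
\begin{equation}\label{back}
Z_k=\frac1\tau\,\E(z_{k+1}\Delta_{k+1}W\,|\,\cG_k),\qquad z_k=R^*\big(\E(z_{k+1}\,|\,\cG_k)+\tau C^*Z_k\big),\qquad 0\le k<N.
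\end{equation}
This is the recursive form of the formulas in \citet[Theorem 4.3]{LWWZ22}, written for a general generator. The space variable is left continuous until Subsection \ref{s43}. Since the $z_k$ are polynomials when $M<\infty$, the conditional expectations are explicit.

We identify a sequence with the step process which equals its $k$-th term on $[t_k,t_{k+1})$. For a penalty $\eps\ge0$, put
\begin{equation}\label{J}
\mathfrak J(z_N)=\frac12\|B^*z+D^*Z\|_\F^2+\frac\eps2\|z_N\|_\Omega^2+\la y_0,z_0\ra,\qquad z_N\in\cH^M(N;H),
\end{equation}
where the first norm is taken over $(0,T)$. For $\eps=0$ this discretizes the functional in \citet[Section 2]{LWWZ22}. The penalty is that of the penalized Hilbert uniqueness method \citep[see, e.g.,][]{Boyer13}.

\begin{definition}
If $z_N$ minimizes \eqref{J}, the \emph{finite transposition control} is $u^\pi_k=B^*z_k+D^*Z_k$, $0\le k<N$. The index $\pi$ stands for the discretization parameters.
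\end{definition}

A \emph{discrete control} is a sequence $u_k\in L^2_{\cG_k}(\Omega;U)$. The scheme dual to \eqref{back} is the split-step backward Euler scheme
\begin{equation}\label{forw}
x_0=y_0,\qquad w_k=R(x_k+\tau Bu_k),\qquad x_{k+1}=w_k+(Cw_k+Du_k)\Delta_{k+1}W .
\end{equation}

\begin{lemma}\label{lm-dual}
For $0\le l\le N$, the solutions to \eqref{back} and \eqref{forw} satisfy
\begin{equation}\label{dual}
\E\la x_N,z_N\ra=\E\la x_l,z_l\ra+\tau\sum_{k=l}^{N-1}\E\la u_k,B^*z_k+D^*Z_k\ra .
\end{equation}
If $\eps>0$, then $u^\pi$ exists and minimizes
\[
\cJ(u)=\|u\|_\F^2+\eps^{-1}\|\Gamma_Mx_N\|_\Omega^2
\]
among discrete controls. Moreover, for the minimizer $z_N$ of \eqref{J},
\begin{equation}\label{value}
\cJ(u^\pi)=\|u^\pi\|_\F^2+\eps\|z_N\|_\Omega^2=-\la y_0,z_0\ra .
\end{equation}
If $\eps=0$, $\dim\cH^M(N;H)<\infty$, and some discrete control gives $\Gamma_Mx_N=0$, then $u^\pi$ exists and is the control of least norm with this property.
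\end{lemma}

\begin{proof}
Conditioning on $\cG_k$, we obtain
\begin{align*}
\E\la x_{k+1},z_{k+1}\ra&=\E\la w_k,\E(z_{k+1}|\cG_k)+\tau C^*Z_k\ra+\tau\E\la u_k,D^*Z_k\ra\\
&=\E\la x_k,z_k\ra+\tau\E\la u_k,B^*z_k+D^*Z_k\ra ,
\end{align*}
which gives \eqref{dual}. If $\eps>0$, then $\mathfrak J$ is continuous, strictly convex and coercive. By \eqref{dual}, its Euler equation reads $\Gamma_Mx_N^\pi=-\eps z_N$, where $x^\pi$ is the state of $u^\pi$. This and \eqref{dual} yield \eqref{value}, as well as
\[
\la u-u^\pi,u^\pi\ra_\F+\eps^{-1}\E\la\Gamma_M(x_N-x_N^\pi),\Gamma_Mx_N^\pi\ra=0
\]
for every $u$. Hence $u^\pi$ minimizes $\cJ$.

In the last case, for any $u$ with $\Gamma_Mx_N=0$ we have
$\mathfrak J(z_N)=\frac12\|B^*z+D^*Z-u\|_\F^2-\frac12\|u\|_\F^2$.
Thus the minimum is attained, and $u^\pi$ is an orthogonal projection of $u$. The Euler equation gives $\Gamma_Mx_N^\pi=0$.
\end{proof}

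\section{The Poisson transmutation}\label{s3}

Let $\Sigma_m=\{0<s_1<\dots<s_m\}$. By the Wiener chaos expansion \citep[Section 1.1]{Nualart06}, every $f\in L^2_\F(0,\infty;X)$ has unique nonrandom kernels $f^m\in L^2(\Sigma_{m+1};X)$ such that
\[
f(t)=\sum_{m\ge0}\int_{0<s_1<\dots<s_m<t}f^m(s_1,\dots,s_m,t)\,dW(s_1)\cdots dW(s_m),\qquad
\|f\|_\F^2=\sum_{m\ge0}\|f^m\|^2_{L^2}.
\]

On an auxiliary probability space, with probability $\bP$ and expectation $\bE$, let $0=S_0<S_1<S_2<\cdots$ be the jump times of a Poisson process of rate $1/\tau$. The gaps $S_{k+1}-S_k$ are independent and exponential with mean $\tau$. For $j\ge1$, the density of $S_j$ is
\[
p_j(t)=\frac1\tau\,e^{-t/\tau}\frac{(t/\tau)^{j-1}}{(j-1)!},\qquad\text{so that}\qquad\sum_{j\ge1}p_j(t)=\frac1\tau .
\]
Since $\bE e^{-\beta S_k/\tau}=(1+\beta)^{-k}$, Markov's inequality with $1+\beta=1/\theta$ gives
\begin{equation}\label{chern}
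\bP(S_k\le\theta t_k)\le(\theta e^{1-\theta})^k,\qquad 0<\theta\le1.
\end{equation}
Note that $\theta e^{1-\theta}<1$ for $\theta<1$. For $J=\{j_1<\dots<j_m\}$, write $S_J=(S_{j_1},\dots,S_{j_m})$ and $\Delta_JW=\prod_{j\in J}\Delta_jW$.

\begin{definition}
The \emph{Poisson transmutation} of $f\in L^2_\F(0,\infty;X)$ is the sequence
\[
(\cP f)_k=\sum_{J\subset\{1,\dots,k\}}\bE\big[f^{|J|}(S_J,S_{k+1})\big]\,\Delta_JW\ \in L^2_{\cG_k}(\Omega;X),\qquad k\ge0 .
\]
\end{definition}

The expectations exist by the next lemma. Clearly, $\cP$ commutes with constant bounded operators.

\begin{lemma}\label{lm-P}
Put $e_k(f)=\sum_{J\subset\{1,\dots,k\}}\tau^{|J|}\,\bE\|f^{|J|}(S_J,S_{k+1})\|^2$. Then
\begin{equation}\label{mecke}
\tau\sum_{k\ge0}e_k(f)=\|f\|_\F^2 .
\end{equation}
If $L(\cdot)$ is a nonrandom, bounded, measurable operator-valued function, then
\begin{equation}\label{CS}
\|(\cP(Lf))_k\|_\Omega^2\le\bE\|L(S_{k+1})\|^2\;e_k(f).
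\end{equation}
In particular, $\|\cP f\|_\F\le\|f\|_\F$.
\end{lemma}

\begin{proof}
Fix $m$. The pairs $(J,k)$ with $|J|=m$ correspond to the tuples $0=j_0<j_1<\dots<j_{m+1}=k+1$. The density of $(S_{j_1},\dots,S_{j_{m+1}})$ on $\Sigma_{m+1}$ is $\prod_{i=1}^{m+1}p_{j_i-j_{i-1}}(s_i-s_{i-1})$, where $s_0=0$. The sum of these densities over all tuples is the constant $\tau^{-m-1}$. Hence the terms with $|J|=m$ contribute $\|f^m\|^2_{L^2}$ to the left side of \eqref{mecke}, which proves it.

The variables $\Delta_JW$ are orthogonal, and $\E(\Delta_JW)^2=\tau^{|J|}$. Therefore
\[
\|(\cP(Lf))_k\|_\Omega^2=\sum_J\tau^{|J|}\big\|\bE\big[L(S_{k+1})f^{|J|}(S_J,S_{k+1})\big]\big\|^2 ,
\]
and \eqref{CS} follows from the Cauchy--Schwarz inequality. Taking $L=I$ gives the last assertion.
\end{proof}

The following result is the basis of the paper. It involves no consistency error, and no regularity of the data or of the control.

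\begin{theorem}\label{th-trans}
Assume {\rm(A1)}. Let $u\in L^2_\F(0,\infty;U)$, and suppose that the solution $y$ to \eqref{sys} belongs to $L^2_\F(0,\infty;H)$. Then the solution to \eqref{forw} with the control $\cP u$ satisfies
\begin{equation}\label{exact}
w_k=(\cP y)_k,\qquad\forall\,k\ge0 .
\end{equation}
If moreover $u$ and $y$ vanish after a time $h$, then
\begin{equation}\label{resid}
\|x_k\|_\Omega^2\le\bP(S_k\le h)\big(\tau^{-1}\|y\|_\F^2+\|Cy+Du\|_\F^2\big),\qquad\forall\,k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $g=Cy+Du$. We argue in three steps.

\medskip
{\bf Step 1.} We write the equations for the kernels. Consider the mild formulation
\[
y(t)=e^{tA}y_0+\int_0^te^{(t-r)A}Bu(r)\,dr+\int_0^te^{(t-r)A}g(r)\,dW(r).
\]
The first integral is a nonrandom bounded operator applied to $u\in L^2(\Omega;L^2(0,t;U))$, so it acts kernel by kernel. The second one raises the order by one. Hence, for $m\ge1$, a.e.\ $s=(s_1,\dots,s_m)\in\Sigma_m$ and a.e.\ $t\ge s_m$,
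\begin{equation}\label{kern}
y^m(s,t)=e^{(t-s_m)A}g^{m-1}(s)+\int_{s_m}^te^{(t-r)A}Bu^m(s,r)\,dr .
\end{equation}
The same holds for $m=0$, with $s_0=0$ and with $y_0$ in place of $g^{m-1}(s)$. We use the version of $y^m$ given by the right side of \eqref{kern}, which is defined for every $t\ge s_m$.

For such $t$, the function $y^m(s,t+\cdot)$ is the mild solution to $v'=Av+Bu^m(s,t+\cdot)$ with $v(0)=y^m(s,t)$. Taking its Laplace transform at $1/\tau>\omega$, we get
\begin{equation}\label{lap}
\int_0^\infty p_1(r)\,y^m(s,t+r)\,dr=Ry^m(s,t)+\tau RB\int_0^\infty p_1(r)\,u^m(s,t+r)\,dr .
\end{equation}

{\bf Step 2.} We prove \eqref{exact}. Let $J\subset\{1,\dots,k\}$. The gap $S_{k+1}-S_k$ has density $p_1$ and is independent of $(S_J,S_k)$. Substitute $(s,t)=(S_J,S_k)$ in \eqref{lap}, apply $\bE$, multiply by $\Delta_JW$ and sum over $J$. This yields
\begin{equation}\label{half1}
(\cP y)_k=R\big(\tilde x_k+\tau B(\cP u)_k\big),\qquad
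\tilde x_k:=\sum_{J\subset\{1,\dots,k\}}\bE\big[y^{|J|}(S_J,S_k)\big]\Delta_JW .
\end{equation}
Clearly $\tilde x_0=y_0$. In $\tilde x_{k+1}$, the terms with $k+1\notin J$ add up to $(\cP y)_k$. If $J=J'\cup\{k+1\}$ with $J'\subset\{1,\dots,k\}$, then \eqref{kern} at $t=s_m$ gives
\[
y^{|J|}(S_J,S_{k+1})=g^{|J'|}(S_{J'},S_{k+1}).
\]
Together with Lemma \ref{lm-P}, this shows that all the expectations in \eqref{half1} exist, and that
\begin{equation}\label{half2}
\tilde x_{k+1}=(\cP y)_k+(\cP g)_k\,\Delta_{k+1}W .
\end{equation}
Since $\cP g=C\cP y+D\cP u$, the relations \eqref{half1} and \eqref{half2} are exactly \eqref{forw}. Thus $x_k=\tilde x_k$ and $w_k=(\cP y)_k$.

\medskip
{\bf Step 3.} We prove \eqref{resid}. By \eqref{half2}, and by \eqref{CS} with $L=\chi_{[0,h]}I$,
\[
\|x_k\|_\Omega^2=\|(\cP y)_{k-1}\|_\Omega^2+\tau\|(\cP g)_{k-1}\|_\Omega^2\le\bP(S_k\le h)\big(e_{k-1}(y)+\tau e_{k-1}(g)\big).
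\]
It remains to use \eqref{mecke}.
\end{proof}

\begin{remark}
{\rm(1)} For nonrandom $f$ one has $(\cP f)_k=\bE f(S_{k+1})$. This is the classical transformation behind the formula $R^k=\bE e^{S_kA}$ \citep[see][]{Chung62,Lizama17}. Kernel equations like \eqref{kern} go back to \citet{VK76}, and \eqref{mecke} is a case of Mecke's formula. A different transmutation was used by \citet{ErvedozaZuazua15} for the observability of deterministic conservative schemes. The new point here is to evaluate all the arguments of all the kernels on the same Poisson process.

{\rm(2)} One may read $\cP$ as follows. Keep the kernels, replace $W$ by the compound Poisson process $\sum_{S_j\le t}\Delta_jW$, and stop just before its $(k+1)$-th jump. Then average over the jump times while retaining the jump sizes.
\end{remark}

\section{Finite transposition method for null controls}\label{s4}

We first transfer observability to the time-discrete scheme. Then we prove the convergence of the controls, and finally we discretize in space.

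\subsection{Uniform observability}

We need the stability and the weak consistency of \eqref{forw}.

\begin{lemma}\label{lm-cons}
{\rm(i)} In \eqref{forw}, add $\tau f_k$ to $x_k+\tau Bu_k$ and $g_k$ to $Cw_k+Du_k$, where $f_k,g_k\in L^2_{\cG_k}(\Omega;H)$. Then
\[
\max_{k\le N}\|x_k\|_\Omega+\max_{k<N}\|w_k\|_\Omega\le\cC\big(\|y_0\|+\|u\|_\F+\|f\|_\F+\|g\|_\F\big).
\]

{\rm(ii)} Suppose that, as $N\to\infty$, a sequence of discrete controls converges weakly to $u$ in $L^2_\F(0,T;U)$. Let $y$ be the state of $u$ in \eqref{sys}. If $k=k(N)\le N$ and $t_k\to t$, then the states in \eqref{forw} satisfy $x_k\rightharpoonup y(t)$ in $L^2(\Omega;H)$.
\end{lemma}

\begin{proof}
(i) From $R^j=\bE e^{S_jA}$ we get $\|R^j\|\le\cC(1-\omega\tau)^{-j}\le\cC$ for $j\le N$. Next,
\[
\tau\sum_{j=1}^Np_j(t)=\bP(S_N>t)\le(1-2\omega\tau)^{-N}e^{-2\omega t}.
\]
Jensen's inequality and \eqref{adm} therefore give $\tau\sum_{j=1}^N\|B^*R^{*j}\phi\|^2\le\cC\|\phi\|^2$. By duality, the first sum in
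\[
w_k=R^{k+1}y_0+\tau\sum_{j\le k}R^{k+1-j}(Bu_j+f_j)+\sum_{j<k}R^{k-j}(Cw_j+Du_j+g_j)\Delta_{j+1}W
\]
has norm at most $\cC(\|u\|_\F+\|f\|_\F)$. The terms of the second sum are orthogonal. The discrete Gronwall inequality bounds $w_k$, and then \eqref{forw} bounds $x_k$.

(ii) Fix $\gamma\in C([0,T])$ and $\phi\in\cD(A^*)$. Let $\gamma_j$ be the average of $\gamma$ on $(t_j,t_{j+1})$. Put $\mathcal E=\exp(\int_0^T\gamma\,dW-\frac12\int_0^T\gamma^2dt)$ and write $\bar\xi=\E(\mathcal E\xi)$. Under the probability with density $\mathcal E$, the increment $\Delta_{j+1}W$ is independent of $\cG_j$ and has mean $\tau\gamma_j$. Consequently,
\begin{equation}\label{weak}
\la\bar x_k,\phi\ra=\la y_0,\phi\ra+\tau\sum_{j<k}\Big(\la\bar w_j,(A^*+\gamma_jC^*)\phi\ra+\la\bar u_j,(B^*+\gamma_jD^*)\phi\ra\Big).
\end{equation}
Also, $\la\bar w_k-\bar x_k,\phi\ra=\tau\la\bar w_k,A^*\phi\ra+\tau\la\bar u_k,B^*\phi\ra=O(\sqrt\tau)$, uniformly in $k$.

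By (i), the step functions $\bar w$ are bounded in $L^2(0,T;H)$. By \eqref{weak}, each of their weak limit points is a weak solution to
\[
v'=(A+\gamma C)v+(B+\gamma D)\bar u,\qquad v(0)=y_0 .
\]
So is $\bar y$, by Girsanov's theorem. The difference of two weak solutions is a mild solution to the homogeneous problem \citep{Ball77}, and hence vanishes. Thus $\bar w\rightharpoonup\bar y$, and \eqref{weak} gives $\la\bar x_k,\phi\ra\to\la\bar y(t),\phi\ra$. The variables $\mathcal E\phi$ span a dense subspace of $L^2_{\cF_T}(\Omega;H)$, and the $x_k$ are bounded. The assertion follows.
\end{proof}

Since $\Gamma_M\to I$ strongly, Lemma \ref{lm-cons} (ii) has the following consequence:
\begin{equation}\label{limit}
\begin{array}{l}
\text{if $N,M\to\infty$ and $\|\Gamma_Mx_N\|_\Omega\to0$, then every weak limit point}\\
\text{of the discrete controls steers \eqref{sys} to $y(T)=0$.}
\end{array}
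\end{equation}

\begin{theorem}\label{th-obs}
Assume {\rm(A1)}.

{\rm(i)} Let \eqref{sys} be null controllable at time $\theta T$, with $0<\theta<1$. Then every solution to \eqref{back}, for every $M\le\infty$, satisfies
\begin{equation}\label{obs}
\|z_0\|\le K(\theta T)\,\|B^*z+D^*Z\|_\F+\cC\sqrt N\,(\theta e^{1-\theta})^{N/2}\,\|z_N\|_\Omega .
\end{equation}

{\rm(ii)} Conversely, suppose that along some sequence with $N,M\to\infty$,
\[
\|z_0\|\le K\|B^*z+D^*Z\|_\F+r_N\|z_N\|_\Omega,\qquad\forall\,z_N\in\cH^M(N;H),
\]
where $K$ is fixed and $r_N\to0$. Then \eqref{sys} is null controllable at time $T$, and $K(T)\le K$.
\end{theorem}

\begin{proof}
(i) Let $u$ be the null control of minimal norm at time $\theta T$, extended by zero. Use the first $N$ terms of $\cP u$ in \eqref{forw}. By Lemma \ref{lm-P}, \eqref{resid} and \eqref{chern},
\begin{equation}\label{comp}
\|\cP u\|_\F\le V(\theta T,y_0),\qquad\|x_N\|_\Omega^2\le\cC N(\theta e^{1-\theta})^N\|y_0\|^2 .
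\end{equation}
Now choose $y_0=z_0$ and apply \eqref{dual} with $l=0$.

(ii) We may assume that $r_N>0$, and we take $\eps=r_N$. By \eqref{value} and the Cauchy--Schwarz inequality,
\[
\cJ(u^\pi)\le\|y_0\|\big(K\|u^\pi\|_\F+r_N\|z_N\|_\Omega\big)\le\|y_0\|(K^2+r_N)^{1/2}\cJ(u^\pi)^{1/2}.
\]
Hence $\limsup\|u^\pi\|_\F\le K\|y_0\|$ and $\|\Gamma_Mx_N^\pi\|_\Omega\to0$. We conclude by \eqref{limit}.
\end{proof}

\begin{remark}
By Theorem \ref{th-obs}, the minimal time of null controllability equals the infimum of those $T$ for which the scheme is uniformly observable up to an exponentially small remainder. No smoothing property is required. For instance, if the deterministic pair $(A,B)$ is null controllable, then so is \eqref{sys} with $C=aI$ and $D=0$: multiply the state and the control by $e^{aW(t)-a^2t/2}$. This includes controllable wave, transport and Schr\"odinger equations.
\end{remark}

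\begin{remark}\label{rm-time}
Let $B,C,D$ be bounded operators which are nonrandom and $\alpha$-H\"older continuous in $t$ in the operator norm, with $0<\alpha\le1$, and constant after $T$. Let the schemes use their values at $t_k$. Then Theorem \ref{th-obs} {\rm(i)} holds with the remainder $\cC\tau^{\alpha/2}\|z_N\|_\Omega$.

Indeed, apply Theorem \ref{th-trans} to $dy=(Ay+f)dt+g\,dW$, regarding $(f,g)=(Bu,Cy+Du)$ as the control. For $k<N$ we have $\bE|S_{k+1}-t_k|^2\le2T\tau$. So Lemma \ref{lm-P}, with $L=C(\cdot)-C(t_k)$, shows that the sequence $(\cP(Cy))_k-C(t_k)(\cP y)_k$, $k<N$, has norm at most $\cC\tau^{\alpha/2}\|y\|_\F$. The terms with $B$ and $D$ are similar. The proof of Lemma \ref{lm-cons} {\rm(i)} bounds the effect of these sources on $x_N$.
\end{remark}

\subsection{Convergence of the controls}

A consistency argument gives convergence if $\eps$ is large compared with the squared error of the scheme. For a general semigroup that error has no rate, and it is typically a power of $\tau$ even for smooth data. The transmutation allows every subexponential penalty.

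\begin{theorem}\label{th-conv}
Assume {\rm(A1)}, and let \eqref{sys} be null controllable at some time $T'<T$. Suppose that
\begin{equation}\label{range}
N\to\infty,\qquad M\to\infty\ \ (\text{or }M=\infty),\qquad0<\eps\to0,\qquad\frac1N\log\frac1\eps\to0 .
\end{equation}
Then, for every $y_0\in H$,
\[
\|u^\pi-\hat u\|_\F\to0\qquad\text{and}\qquad\|\Gamma_Mx_N^\pi\|_\Omega^2=o(\eps).
\]
\end{theorem}

\begin{proof}
Fix $\theta\in[T'/T,1)$. By Lemma \ref{lm-dual} and \eqref{comp},
\begin{equation}\label{upper}
\cJ(u^\pi)\le V(\theta T,y_0)^2+\cC\eps^{-1}N(\theta e^{1-\theta})^N\|y_0\|^2 .
\end{equation}
The last term tends to zero by \eqref{range}. Letting then $\theta\uparrow1$ and using Lemma \ref{lm-bell} (ii), we obtain
\begin{equation}\label{limsup}
\limsup\cJ(u^\pi)\le V(T,y_0)^2=\|\hat u\|_\F^2 .
\end{equation}
Thus $u^\pi$ is bounded and $\|\Gamma_Mx_N^\pi\|_\Omega\to0$. By \eqref{limit}, every weak limit point of $u^\pi$ is a null control. Its norm is at most $\|\hat u\|_\F$, so it equals $\hat u$. Hence $u^\pi\rightharpoonup\hat u$, and \eqref{limsup} yields both assertions.
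\end{proof}

We now show that the last condition in \eqref{range} cannot be weakened under (A1). Take
\begin{equation}\label{ex}
H=L^2(\mathbb R/\mathbb Z),\quad U=\mathbb R,\quad A=-\partial_\xi,\quad B^*\phi=\phi(0),\quad C=D=0,\quad T=2,\quad y_0\equiv1 .
\end{equation}
Assumption (A1) holds. For any initial datum and $0<\xi<1$, the solution is
\[
y(t,\xi)=y_0(\xi-t)+\sum_{i\ge0}u(t-\xi-i),
\]
where $u=0$ at negative times. Hence the system is null controllable at time $1$. For the data in \eqref{ex} we find $\hat u\equiv-\frac12$, and $\hat y(2-s)=\frac12$ on $(1-s,1)$ for $0<s<1$.

\begin{proposition}\label{pr-sharp}
In the example \eqref{ex}, let $N\to\infty$ and $\limsup N^{-1}\log(1/\eps)>0$. Then $u^\pi$ does not converge to $\hat u$, even weakly.
\end{proposition}

\begin{proof}
By \eqref{upper} with $\theta=\frac12$, there is $c\in(0,1)$ such that $\|\Gamma_Mx_N^\pi\|_\Omega\le e^{-cN}$ along a subsequence. Fix $s\in(0,c)$, and put $L=\lfloor s/\tau\rfloor\le sN/2$ and $l=N-L$.

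Let $\psi$ be the indicator function of the middle third of $(1-s,1)$. Let $\psi_N$ be its convolution with $L$ copies of the uniform density on $[-s/(6L),s/(6L)]$. Then $\psi_N$ has compact support in $(1-s,1)$, and $\psi_N\to\psi$ in $H$. Applying $I-\tau A^*$ to one of the $L$ factors produces a measure of total variation at most $1+6L\tau/s\le7$.

Therefore $z_k=(I-\tau A^*)^{k-l}\psi_N$ and $Z_k=0$ solve \eqref{back} for $k\ge l$. They satisfy $B^*z_k=0$ for $l\le k<N$, and $\|z_N\|\le7^L\le e^{sN}$. By \eqref{dual},
\[
\E\la x_l^\pi,\psi_N\ra=\E\la\Gamma_Mx_N^\pi,z_N\ra\to0 .
\]
If $u^\pi\rightharpoonup\hat u$, then by Lemma \ref{lm-cons} (ii) the left side tends to $\la\hat y(2-s),\psi\ra=s/6$. This is a contradiction.
\end{proof}

\subsection{Spatial discretization}\label{s43}

As in \citet{LWWZ22}, we use a spectral Galerkin method.

\smallskip
\textbf{(A2)} There are increasing finite dimensional subspaces $\Sn\subset H$, with dense union, whose orthogonal projections $\Pi_n$ commute with $e^{tA}$.
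\smallskip

Then $\bigcup_n\Sn$ is a dense subspace of $H$ contained in $\cD(A^*)$ and invariant under $e^{tA^*}$, hence a core for $A^*$. The \emph{Galerkin system} is \eqref{sys} in $\Sn$, with coefficients $A,\Pi_nB,\Pi_nC,\Pi_nD$ and initial datum $\Pi_ny_0$. Here $\Pi_nB$ is the adjoint of $B^*|_{\Sn}$. From now on, $u^\pi$ is the finite transposition control of this system. For $M<\infty$ it is obtained by minimizing \eqref{J} over the finite dimensional space $\cH^M(N;\Sn)$.

The Galerkin system satisfies \eqref{adm} with the same constants, so Lemma \ref{lm-cons} (i) holds uniformly in $n$. Lemma \ref{lm-cons} (ii) and \eqref{limit} remain true when $n\to\infty$ as well. It suffices to take $\phi$ in the core $\bigcup_n\Sn$ in their proof.

Let the same discrete control produce $(x,w)$ in \eqref{forw} and $x^n$ in the Galerkin scheme. Then $\Pi_nx-x^n$ solves the Galerkin scheme with zero datum, zero control, and the source $g_k=\Pi_nC(I-\Pi_n)w_k$. Consequently,
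\begin{equation}\label{gal}
\|x_k^n\|_\Omega\le\|x_k\|_\Omega+\cC\Big(\tau\sum_{j<N}\|\Pi_nC(I-\Pi_n)w_j\|_\Omega^2\Big)^{1/2},\qquad k\le N .
\end{equation}

\begin{theorem}\label{th-full}
In addition to the hypotheses of Theorem \ref{th-conv}, assume {\rm(A2)} and $n\to\infty$. Suppose that either $C$ commutes with every $\Pi_n$, or
\[
\varrho:=\|(I-\Pi_n)R\|+\tau\|(I-\Pi_n)RB\|=o(\sqrt\eps).
\]
Then the fully discrete controls satisfy $\|u^\pi-\hat u\|_\F\to0$ for every $y_0\in H$.
\end{theorem}

\begin{proof}
Use the control of \eqref{comp} in the Galerkin scheme. In the first case, the last term of \eqref{gal} vanishes. In the second case, $\|(I-\Pi_n)w_j\|\le\varrho(\|x_j\|+\|u_j\|)$, so this term is at most $\cC\varrho\|y_0\|$. In both cases \eqref{upper} holds up to $o(1)$, and the rest of the proof of Theorem \ref{th-conv} is unchanged.
\end{proof}

For example, let $B$ be bounded, and let $A$ be self-adjoint or skew-adjoint with compact resolvent. If $\Sn$ is spanned by eigenspaces and the discarded eigenvalues have modulus at least $\lambda$, then $\varrho\le\cC/(\tau\lambda)$ for large $\lambda$.

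\section{Numerical null controls for stochastic heat equations}\label{s5}

In this section we take $\eps=0$, which is the procedure suggested in \citet{LWWZ22}. Let $G$ be either a bounded connected smooth domain in $\mathbb R^d$, with the Dirichlet condition, or the torus $(\mathbb R/2\pi\mathbb Z)^d$. Let $G_0\subset G$ be open and nonempty, with $G\setminus\overline{G_0}\neq\emptyset$. Consider
\begin{equation}\label{heat}
dy=(\Delta y+\chi_{G_0}u)\,dt+a(x)y\,dW(t),\qquad y(0)=y_0\in L^2(G),
\end{equation}
under the following assumption.

\smallskip
\textbf{(A3)} Either $a$ is constant, or $G$ is the torus and $a$ is real analytic.
\smallskip

Here $H=L^2(G)$, $U=L^2(G_0)$, $A=\Delta$, $D=0$, and $B^*$ is the restriction to $G_0$. Equation \eqref{heat} is null controllable at every positive time \citep{Lu11,LuWang26a}. Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$, let $\Sn$ be the span of the first $n$ eigenfunctions, and put $\Lambda=(-\Delta)^{1/2}$.

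\begin{theorem}\label{th-heat}
Assume {\rm(A3)} and let $\eps=0$. The fully discrete control $u^\pi$ exists for all finite $N,M,n$. Along any sequence with $N,M,n\to\infty$, the following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $\|u^\pi-\hat u\|_\F\to0$ for every $y_0\in L^2(G)$;
\item $\sqrt{\lambda_n}=o(N\log N)$.
\end{enumerate}
\end{theorem}

We first collect what is needed in continuous time. The next lemma follows the analytic energy argument of \citet{LuWang26a} and the telescoping argument of \citet{Miller10}. We include the proof because we need the dependence on both $h$ and $n$.

\begin{lemma}\label{lm-fast}
Assume {\rm(A3)}. Then
\begin{equation}\label{spec}
\|f\|\le\cC e^{\cC\sqrt{\lambda_n}}\|B^*f\|,\qquad\forall\,f\in\Sn .
\end{equation}
For each $h\in(0,T]$, the Galerkin system is null controllable at time $h$, with $K(h)\le e^{\cC/h}$. The constants are independent of $n$ and $h$.
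\end{lemma}

\begin{proof}
There are $\rho,K_0>0$ such that
\[
\|e^{r\Lambda}\Pi_n(a\,e^{-r\Lambda}f)\|\le K_0\|f\|,\qquad f\in\Sn,\quad0\le r\le\rho .
\]
This is obvious for constant $a$. On the torus, Young's inequality gives $K_0=\sum_\nu|\hat a(\nu)|e^{\rho|\nu|}$, which is finite for small $\rho$.

\medskip
{\bf Step 1.} For $f\in\Sn$, the function $F(s)=\Lambda^{-1}\sinh(s\Lambda)f$ is harmonic in $(0,\rho)\times G$. It vanishes at $s=0$ and on the lateral boundary. The interpolation inequality of \citet{LebeauRobbiano95} \citep[see also][Theorem 5.3]{LeRousseauLebeau12} states that, for some $\alpha\in(0,1)$, such functions satisfy
\[
\|F\|_{H^1((\rho/4,3\rho/4)\times G)}\le\cC\|F\|_{H^1((0,\rho)\times G)}^{1-\alpha}\|\partial_sF(0)\|_{L^2(G_0)}^\alpha .
\]
Since $\|\partial_sF(s)\|\ge\|f\|$, we obtain
\begin{equation}\label{interp}
\|f\|\le\cC\|B^*f\|^\alpha\|e^{\rho\Lambda}f\|^{1-\alpha}.
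\end{equation}
This implies \eqref{spec}.

\medskip
{\bf Step 2.} Let $dz=-(Az+\Pi_n(aZ))dt+Z\,dW$ on $(0,h)$, with values in $\Sn$. Put $\Phi(t)=\|z(t)\|_\Omega^2$ and $\Psi(t)=\|B^*z(t)\|_\Omega^2$. Let $r(\cdot)$ be affine with values in $[0,\rho]$, and set $\zeta=e^{r\Lambda}z$ and $\tilde Z=e^{r\Lambda}Z$. It\^o's formula gives
\[
\frac d{dt}\|\zeta\|_\Omega^2\ge2\E\la(\Lambda^2+r'\Lambda)\zeta,\zeta\ra-2K_0\|\tilde Z\|_\Omega\|\zeta\|_\Omega+\|\tilde Z\|_\Omega^2\ge-\Big(\frac{r'^2}2+K_0^2\Big)\|\zeta\|_\Omega^2 .
\]
Let $s<s'$, $l=s'-s$ and $t\in(s,s+l/2)$. Take first $r\equiv0$ on $(s,t)$, and then $r(t)=\rho$, $r(s')=0$ on $(t,s')$. We get
\[
\Phi(s)\le\cC\Phi(t),\qquad\|e^{\rho\Lambda}z(t)\|_\Omega^2\le\cC e^{\rho^2/l}\Phi(s').
\]
Choose $t$ with $\Psi(t)\le\frac2l\int_s^{s'}\Psi$. By \eqref{interp} and H\"older's inequality, for some constant $c>0$,
\[
\Phi(s)\le e^{c/l}\Big(\int_s^{s'}\Psi\Big)^\alpha\Phi(s')^{1-\alpha}.
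\]
With $b=2c/\alpha$ and $q=(1-\alpha)/(1-\alpha/2)<1$, Young's inequality turns this into
\[
e^{-b/l}\Phi(s)-e^{-b/(ql)}\Phi(s')\le\int_s^{s'}\Psi .
\]
Sum over consecutive intervals of lengths $(1-q)q^ih$, $i\ge0$. This gives $\Phi(0)\le e^{b/((1-q)h)}\int_0^h\Psi$, and the assertion follows by the usual duality.
\end{proof}

The transmutation converts these fast controls into exact discrete null controls.

\begin{lemma}\label{lm-exact}
Assume {\rm(A3)} and $\sqrt{\lambda_n}=o(N\log N)$, and fix $\ell\in(0,T)$. For large $N$, the Galerkin scheme can be steered from any state $\xi\in L^2_{\cG_k}(\Omega;\Sn)$ at step $k$ to zero within $\lfloor\ell/\tau\rfloor$ steps, by a control of norm at most $\cC_\ell\|\xi\|_\Omega$.
\end{lemma}

\begin{proof}
Put $j=\lfloor\ell/(3\tau)\rfloor$. For large $N$ we have $j\tau\ge\ell/4$ and $2j+1\le\ell/\tau$. Let $0<h\le\ell/4$ and, at first, $\xi\in\Sn$. Apply Theorem \ref{th-trans} to the null control of minimal norm at time $h$ for the Galerkin system. By Lemma \ref{lm-fast} and \eqref{chern}, we obtain a discrete control $v$ which leads in $j$ steps to a state $\xi'$ with
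\begin{equation}\label{move}
\|v\|_\F^2\le e^{c/h}\|\xi\|_\Omega^2,\qquad\|\xi'\|_\Omega^2\le Ne^{c/h}\Big(\frac{4eh}\ell\Big)^j\|\xi\|_\Omega^2 .
\end{equation}
Here $c>0$ is independent of $N$, $n$ and $h$. The control is linear in $\xi$, and the increments after step $k$ are independent of $\cG_k$. Hence \eqref{move} also holds for a random state $\xi$ at any step $k$.

Normalize $\|\xi\|_\Omega=1$. We make three moves.

Firstly, use \eqref{move} with $h=e^{-3}\ell/4$. The squared norm of the control is at most $\cC_\ell$. That of the new state is at most $\cC_\ell Ne^{-2j}\le e^{-j}$.

Secondly, use \eqref{move} with $h=c/j$. The squared norm of the control is at most $e^je^{-j}=1$, and the new state satisfies $\|\xi''\|_\Omega^2\le N\big(4ec/(j\ell)\big)^j$.

Thirdly, by \eqref{spec}, $\Pi_nB$ has a right inverse of norm at most $\cC e^{\cC\sqrt{\lambda_n}}$. Use it to solve $\xi''+\tau\Pi_nBv=0$. Since $D=0$, one step of \eqref{forw} with this control gives the state zero. The squared norm of this last control is at most
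\[
\cC\tau^{-1}e^{\cC\sqrt{\lambda_n}}\|\xi''\|_\Omega^2\le\exp\big(\cC\sqrt{\lambda_n}-j\log j+\cC_\ell N\big).
\]
It tends to zero, because $j\log j\sim\frac{\ell}{3T}N\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-heat}]
The third move above shows that the Galerkin scheme can always be steered to zero. By Lemma \ref{lm-dual}, $u^\pi$ exists and has the least norm among the controls with $\Gamma_Mx_N^n=0$.

\medskip
{\bf Step 1.} We prove that (ii) implies (i). Fix $\ell\in(0,T/2)$. Let $u$ be the null control of minimal norm for \eqref{heat} at time $T-2\ell$, and let $y$ be its state. Use $\cP u$ in the Galerkin scheme up to the step $k=N-\lfloor\ell/\tau\rfloor$, for which $t_k\ge T-\ell$. By \eqref{gal}, \eqref{exact} and Lemma \ref{lm-P},
\[
\|x_k^n\|_\Omega\le\|x_k\|_\Omega+\cC\|(I-\Pi_n)y\|_\F .
\]
The first term tends to zero by \eqref{resid} and \eqref{chern}, and the second because $n\to\infty$. In the remaining steps we apply Lemma \ref{lm-exact} to $x_k^n$. This gives a control with $x_N^n=0$ and norm at most $V(T-2\ell,y_0)+o(1)$.

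Letting $\ell\to0$ and using Lemma \ref{lm-bell} (ii), we get $\limsup\|u^\pi\|_\F\le\|\hat u\|_\F$. As in Theorem \ref{th-conv}, this and \eqref{limit} imply (i).

\medskip
{\bf Step 2.} Suppose now that (i) holds and (ii) fails. Along a subsequence, $\mu:=\sqrt{\lambda_n}\ge c_0N\log N$ with $c_0>0$. We construct discrete adjoint states which are almost invisible in $G_0$ during a fixed time.

Choose $\psi\in C_c^\infty(G\setminus\overline{G_0})$ with $\|\psi\|=1$, and let $\delta>0$ be the distance from its support to $G_0$. By the finite speed of propagation for the wave equation, $B^*\cos(r\Lambda)\psi=0$ for $|r|<\delta$. On the complex circle $|\zeta-1/\mu|=1/(2\mu)$ we have $\operatorname{Re}\zeta\ge1/(2\mu)$ and $\operatorname{Re}(1/\zeta)\ge2\mu/3$. The classical formula
\[
e^{\zeta A}=(4\pi\zeta)^{-1/2}\int_{\mathbb R}e^{-r^2/(4\zeta)}\cos(r\Lambda)\,dr
\]
then gives $\|B^*e^{\zeta A}\psi\|\le\sqrt3\,e^{-\delta^2\mu/6}$ on this circle. Moreover, $\|(I-\Pi_n)e^{\zeta A}\psi\|\le e^{-\mu/2}$ there. Hence $\|B^*\Pi_ne^{\zeta A}\psi\|\le3e^{-c_1\mu}$, where $c_1=\min\{\delta^2/6,1/2\}$.

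Put $\psi_n=\Pi_ne^{A/\mu}\psi$, so that $\psi_n\to\psi$ in $H$. Cauchy's estimate yields $\|B^*A^i\psi_n\|\le3\,i!\,(2\mu)^ie^{-c_1\mu}$. Since $i!\,\tau^i\le T^i$ for $i\le N$, the binomial formula gives
\[
\|B^*(I-\tau A)^j\psi_n\|\le3(1+2T\mu)^je^{-c_1\mu},\qquad0\le j\le N .
\]
The function $\mu/\log(1+2T\mu)$ is increasing, so it is at least $c_0N/2$ for large $N$. With $\eta=\min\{1/2,c_0c_1/4\}$, we conclude that
\begin{equation}\label{invis}
\|B^*(I-\tau A)^j\psi_n\|\le3e^{-c_1\mu/2},\qquad0\le j\le\eta N .
\end{equation}

Let $l=N-\lfloor\eta N\rfloor$ and $T_1=(1-\eta)T$. The nonrandom sequence $z_k=(I-\tau A)^{k-l}\psi_n$, with $Z_k=0$, solves the Galerkin version of \eqref{back} for $k\ge l$. Insert it and $u^\pi$ in \eqref{dual}. The left side vanishes because $\Gamma_Mx_N^\pi=0$. The sum tends to zero by \eqref{invis}, since $u^\pi$ is bounded. By (i) and Lemma \ref{lm-cons} (ii), it follows that
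\begin{equation}\label{orth}
\la\E\hat y(T_1),\psi\ra=0,\qquad\forall\,y_0\in H .
\end{equation}

{\bf Step 3.} We show that \eqref{orth} is impossible. By Lemma \ref{lm-bell} (i), the restriction of $\hat u$ to $(0,T_1)$ minimizes
\[
\E\int_0^{T_1}\|u(t)\|^2dt+\E\,V(\eta T,y(T_1))^2 .
\]
This is a linear quadratic problem with bounded $B$ and $C$, with $D=0$, and with a bounded nonnegative terminal weight. Its optimal control is the feedback $-B^*P(t)\hat y(t)$, where $P(\cdot)$ is the nonrandom, strongly continuous solution to the Riccati equation on $[0,T_1]$ \citep{Ichikawa79}. Thus $m=\E\hat y$ solves $m'=(A-BB^*P)m$.

Let $p$ solve $-p'=(A-PBB^*)p$ with $p(T_1)=\psi$. Then $\la y_0,p(0)\ra=\la m(T_1),\psi\ra$, so \eqref{orth} gives $p(0)=0$. On the other hand, $p\in H^1(0,T_1;H)\cap L^2(0,T_1;\cD(A))$ and $\|p'+Ap\|\le\cC\|p\|$. By backward uniqueness for parabolic inequalities \citep{LionsMalgrange60}, such a function vanishes identically if $p(0)=0$. This contradicts $\|\psi\|=1$.
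\end{proof}

\end{document}
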